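# The Exact Size Bound at Which the Most Fitting Unions of Tree Pattern Languages Are Minimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language of a tree pattern is the set of its ground instances. Among the unions of at most $k$ such languages that contain a sample, a union is *most fitting* if it has the fewest elements of size up to $\ell$. We ask how large $\ell$ must be for every most fitting union to be minimal with respect to inclusion. For examples of size at most $s$, over any finite alphabet with a function of arity at least 2, we give a bound of order $sk$. We prove that it is the exact threshold whenever $s \ge C\log(k+1)$, where $C$ depends only on the alphabet. For one constant, one binary function and odd $s$, the threshold is $(k+1)(s+1)-1$. We also find the threshold up to a constant factor when the height $h$ of the examples is bounded. Ng and Shinohara stated a bound of order $s(h+\log k)$. Our results lower it to $O(s)$ for each fixed $k$, and show that it fails for large $k$.

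## 1 Introduction

In this paper we compare two notions of minimality for the unions of the tree pattern languages. A *tree pattern* is a first-order term [8], and its language consists of the variable-free trees that result from substituting for its variables. A learner that sees only positive examples [3] has to guard against hypotheses that are too general. It may do so by choosing a union that is minimal under inclusion among those containing the examples (**MINL**). It may also choose a *most fitting cover* (**FC**), that is, a union with the fewest elements of size up to some $\ell$.

Ng and Shinohara [5] connected the two notions through *characteristic sets* [1]: if the candidate languages have characteristic sets whose elements have size at most $\ell$, then every most fitting cover is minimal. In [6] they sought such an $\ell$ for unions of $k$ tree pattern languages. Let $s$ and $h$ be the largest size and height of an example, and let $\alpha\ge2$ be the largest arity. When $k$ is less than the alphabet size, the setting of Arimura, Shinohara and Otsuki [2], they obtained $\ell=(1+\alpha)s$. Their main result, Theorem 11 in [6], states for arbitrary $k$ a value of $\ell$ of order $s(h+\log(k+1))$. We are not aware of a later bound, or of any lower bound.

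We determine the threshold. We define an easily computed number $D(k)$, which depends on the alphabet and is at most $1+\alpha k$, and show the following.

1. Substituting trees of size up to $D(k)$ for the variables of a pattern gives a characteristic set within the unions of $k$ languages. No smaller size works for all patterns (Theorem 5).
2. Let $M(s,k)$ be the largest size obtainable from a tree of size at most $s$ by replacing each leaf with a tree of size $D(k)$. Every $\ell\ge M(s,k)$ makes all most fitting covers minimal. If $s\ge C\log(k+1)$, no smaller $\ell$ does (Theorem 11). This condition on $s$ is necessary, apart from the value of $C$.
3. If the examples also have height at most $h$, then under similar conditions the threshold has order $s\,\alpha^h\log(1+\min\{k/\alpha^h,\alpha^h\})$ (Theorem 10).

For fixed $k$, the bound of [6] has order between $s\log s$ and $s^2$, depending on $h$, whereas $M(s,k)$ is linear in $s$. For $k$ less than the alphabet size, $M(s,k)\le\alpha s+1$. For large $k$ the threshold is *larger* than the bound stated in [6], so our theorem also corrects that statement (Corollary 1).

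Several of our tools come from earlier work. The step from characteristic sets to minimality is that of [5]. Comparing a term with several others through their unifiers is standard; see Lassez and Marriott [4]. The count in Lemma 2 is an analogue for trees of the count of critical clauses by Paturi, Pudlák and Zane [7]. Lemma 6 refines the idea in [6] that below depth $h$ only equalities between subtrees matter. Lemma 8 uses the principle behind Plotkin's least generalization [8].

Section 2 fixes the notation. Section 3 finds the optimal substitution size for characteristic sets. Section 4 takes the height into account and derives a sufficient $\ell$. Section 5 constructs most fitting covers that are not minimal, and Section 6 shows that the bounds match.

## 2 Preliminaries

The alphabet $\Sigma$ is a finite set of *functions*, each function $g$ having an arity $\mathrm{ar}(g)$. Functions of arity 0 are *constants*. We write $\sigma=card(\Sigma)$, $c\ge1$ for the number of constants, and $\alpha\ge2$ for the largest arity. We fix a constant $a$ and a function $f$ of arity $\alpha$. Logarithms are to base 2 unless indicated. The constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\Sigma$.

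### 2.1 Tree patterns

A *(tree) pattern* is a term built from $\Sigma$ and variables, and a *tree* is a pattern without variables. The sets of all patterns and all trees are $TP$ and $TP_\Sigma$. We write $\|p\|$ for the *size* (number of nodes) of $p$, $|p|$ for its height, and $\mathrm{lf}(p)$ for its number of leaves. The root has depth 0, and a node that is not a leaf is *inner*.

Nodes are addressed by *positions*, which are strings of child numbers. Two positions are *incomparable* if neither is a prefix of the other. For a position $v$ of $p$, we write $p(v)$ for the symbol at $v$, $p|_v$ for the subpattern at $v$, and $p[v\leftarrow t]$ for the result of replacing that subpattern with $t$. If $p(v)\in\Sigma$, then $v$ is a *function position*. Two patterns *diverge* at a common position $v$ if their symbols differ at $v$ and agree at every proper prefix of $v$.

For $g\in\Sigma$ let $\hat g=g(a,\dots,a)$, with $\hat g=g$ for a constant. Let $[t,t']$ abbreviate $f(t,t',a,\dots,a)$. For a binary string $\gamma$ define
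$$Z(\epsilon,t)=t,\qquad Z(0\gamma,t)=[Z(\gamma,t),a],\qquad Z(1\gamma,t)=[a,Z(\gamma,t)].$$
We use two counting facts.

- **(F1)** If the tree $t$ is not a constant, the $2^j$ trees $Z(\gamma,t)$ with $\gamma$ of length $j$ are distinct. They have size $\|t\|+\alpha j$ and height $|t|+j$.
- **(F2)** For each $n$ and each real $\lambda\ge0$, at most $(\sigma+1)^\lambda$ $n$-tuples of trees have total size at most $\lambda$. Indeed, such a tuple is determined by its concatenated prefix notations, padded with blanks to length $\lfloor\lambda\rfloor$.

### 2.2 Languages and characteristic sets

A *ground substitution* for $p$ maps the variables of $p$ to trees, and $L(p)$ is the set of the resulting trees $p\theta$. For $P\subseteq TP$ let $L(P)=\bigcup_{p\in P}L(p)$, and let $N_\ell(P)$ be the number of trees in $L(P)$ of size at most $\ell$. The class $\mathcal L(TP)^k$ consists of the $L(P)$ with $card(P)\le k$. Throughout, $k\ge1$.

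**Definition 1 ([1, 6])** *A finite set $T\subseteq L$ is a* characteristic set *for $L$ within a class $\mathcal L$ if every member of $\mathcal L$ that includes $T$ includes $L$. The set $S_d(p)$ consists of the trees $p\theta$ for which every value of $\theta$ has size at most $d$.*

### 2.3 The two notions of minimality

A *sample* is a finite non-empty set of trees. A *$k$-cover* of a sample $S$ is a set $P$ of at most $k$ patterns with $S\subseteq L(P)$.

**Definition 2 ([5, 6])** *(1) $\mathcal{MINL}(S,k)$ is the set of $k$-covers $P$ of $S$ such that no $k$-cover $Q$ of $S$ has $L(Q)\subsetneq L(P)$.*

*(2) Among the $k$-covers of $S$ in which each pattern has an instance in $S$, those that minimize $N_\ell$ form the set $\mathcal{FC}(S,k,\ell)$.*

**Definition 3** *An integer $\ell\ge0$ is* sufficient for $(s,k)$ *if $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$ for every sample $S$ of trees of size at most $s$. It is* sufficient for $(s,h,k)$ *if this holds for every sample of trees of size at most $s$ and height at most $h$.*

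Let $\langle n\rangle_\Sigma$ be the least $d$ such that some $n$ trees of size at most $d$ have a common height. For a sample with largest size $s$ and largest height $h$, Theorem 11 in [6] asserts $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$ for
$$\ell=s\bigl(1+\langle s(1+\alpha^h)+k\rangle_\Sigma\bigr).\tag{1}$$
By (F1) and (F2), $\langle n\rangle_\Sigma=\Theta(\log n)$ for $n\ge2$. Since $s<\alpha^{h+1}$, the value (1) is $\Theta(s(h+\log(k+1)))$.

## 3 Characteristic sets within unions of $k$ languages

Suppose that a tree lies in $L(p)-L(Q)$ and is as small as possible. Every local change that shrinks it within $L(p)$ must then move it into $L(Q)$. We will see that a pattern of $Q$ can account for only one change of the following kind, even if the pattern repeats variables.

**Definition 4** *A* contraction *of a tree $t$ is a pair $(v,g)$, where $v$ is a position of $t$, $g\in\Sigma-\{t(v)\}$ and $1+\mathrm{ar}(g)<\|t|_v\|$. Its* result *is the smaller tree $t[v\leftarrow\hat g]$. Let $\kappa(t)$ be the number of contractions of $t$, and let*
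$$D(k)=\max\{\|t\| \mid t\in TP_\Sigma,\ \kappa(t)\le k\}.$$

A leaf has no contraction, and an inner node has between $c$ and $\sigma-1$. Hence $D(k)$ is finite. The number of contractions at the root depends only on the root symbol and the size. So the least value of $\kappa$ for each size, and with it $D(k)$, can be tabulated by dynamic programming.

**Example 1** *If $\Sigma=\{a,f\}$ and $\alpha=2$, then $\kappa(t)$ is the number of inner nodes of $t$, and $D(k)=2k+1$.*

A contraction of a ground substitution $\theta$ consists of a variable $x$ and a contraction of $x\theta$. It leaves the other values unchanged.

**Lemma 1** *Let $p,q\in TP$, and let $\theta$ be a ground substitution for $p$ with $p\theta\notin L(q)$.*

*(1) There is a set $X$ of at most two variables of $p$ such that $p\theta'\notin L(q)$ for every ground substitution $\theta'$ that agrees with $\theta$ on $X$.*

*(2) At most one contraction of $\theta$ results in a substitution $\theta'$ with $p\theta'\in L(q)$.*

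*Proof.* Both statements are trivial if $L(p)\cap L(q)=\emptyset$. Otherwise rename the variables of $q$ apart from the variables $x_1,\dots,x_n$ of $p$. Let $\mu$ be a most general unifier [9], so that $p\mu=q\mu$ and every unifier of $p$ and $q$ factors through $\mu$. Regard tuples as patterns with an auxiliary root, and put $r=(x_1\mu,\dots,x_n\mu)$. For every ground $\theta'$ we then have
$$p\theta'\in L(q)\iff (x_1\theta',\dots,x_n\theta')\text{ is an instance of }r.$$
In particular, $t=(x_1\theta,\dots,x_n\theta)$ is not an instance of $r$. There are two cases.

(C1) *Some function position $\pi$ of $r$ is a position of $t$ with $t(\pi)\ne r(\pi)$.* Take a shortest such $\pi$. For (1), let $X$ consist of the variable whose component contains $\pi$.

For (2), suppose that the contraction $(v,g)$ turns $t$ into an instance of $r$. Then $v$ is a prefix of $\pi$. It is not a proper prefix, since in that case $r(v)=t(v)\neq g$. So $(v,g)=(\pi,r(\pi))$.

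(C2) *There is no such position.* Then every position of $r$ is a position of $t$, and some variable occurs in $r$ at positions $\pi,\pi'$ with $t|_\pi\ne t|_{\pi'}$. Fix these positions. For (1), let $X$ consist of the variables whose components contain $\pi$ and $\pi'$.

For (2), suppose again that $(v,g)$ turns $t$ into an instance of $r$. The position $v$ is not a function position of $r$, since otherwise $r(v)=t(v)\ne g$. So it is not a proper prefix of $\pi$ or $\pi'$. The contraction must change $t|_\pi$ or $t|_{\pi'}$, so $v$ extends one of the two positions, say $v=\pi\rho$. As $\pi$ and $\pi'$ are incomparable,
$$t|_{\pi'}=(t|_\pi)[\rho\leftarrow\hat g].$$
Thus $v$ lies in the strictly larger of the two subtrees, $\rho$ is the only position at which they diverge, and $g$ is the symbol of the smaller one at $\rho$. This determines $(v,g)$. ∎

A *witness* for $p$ against $Q$ is a ground substitution $\theta$ for $p$ with $p\theta\notin L(Q)$. It is *least* if it minimizes $\sum_x\|x\theta\|$, the sum being over the distinct variables of $p$.

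**Lemma 2** *A least witness $\theta$ for $p$ against a finite set $Q$ satisfies $\sum_x\kappa(x\theta)\le card(Q)$.*

*Proof.* Each of the $\sum_x\kappa(x\theta)$ contractions of $\theta$ results in some $\theta'$ with $p\theta'\in L(Q)$. By Lemma 1(2), each $q\in Q$ accounts for at most one of them. ∎

The next lemma shows that this count cannot be improved. For a position $v$ of a tree $t$ and $g\in\Sigma$, let $r(t,v,g)$ be the pattern that has the symbols of $t$ at the proper prefixes of $v$, has $g$ at $v$, and has distinct variables at all its other positions. Let
$$R(t)=\{r(t,v,g)\mid (v,g)\text{ is a contraction of }t\}.$$

**Lemma 3** *The least size of a tree outside $L(R(t))$ is $\|t\|$.*

*Proof.* Clearly $t\notin L(R(t))$. Let $t'\notin L(R(t))$, and let $t$ and $t'$ diverge at $v$, with $g=t'(v)$. Then $t'\in L(r(t,v,g))$, so $(v,g)$ is not a contraction of $t$. Hence $\|t'|_v\|\ge1+\mathrm{ar}(g)\ge\|t|_v\|$. The two trees coincide outside the subtrees at which they diverge, so $\|t'\|\ge\|t\|$. ∎

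**Lemma 4** *(1) $1+\alpha\lfloor k/(\sigma-1)\rfloor\le D(k)\le1+\alpha\lfloor k/c\rfloor$.*

*(2) If $k<\sigma$ and $\alpha_1\le\dots\le\alpha_\sigma$ are the arities of the functions, then $D(k)=1+\alpha_{k+1}$.*

*(3) The maximum defining $D(k)$ is attained by a tree of height at most $\lceil\log(k+1)\rceil+\alpha$.*

*Proof.* (1) A tree with $n$ inner nodes has between $cn$ and $(\sigma-1)n$ contractions. Its size is at most $1+\alpha n$, with equality if all inner nodes carry $f$.

(2) Let $\kappa(t)\le k$ and $\Gamma=\{g\mid1+\mathrm{ar}(g)<\|t\|\}$. The root has $card(\Gamma)$ contractions, or one fewer if its own symbol is in $\Gamma$. In the latter case some child of the root is an inner node, and it supplies another contraction. So $card(\Gamma)\le k$, which gives $\|t\|\le1+\alpha_{k+1}$. Conversely, $\kappa(\hat g)\le k$ if $\mathrm{ar}(g)=\alpha_{k+1}$.

(3) Let $t$ attain the maximum. Call a node *heavy* if its subtree has size greater than $\alpha+1$. A heavy node has exactly $\sigma-1$ contractions, so the number $n$ of heavy nodes is at most $k$. If $n=0$, then $|t|\le\alpha$.

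Otherwise, deleting the heavy nodes leaves at most $(\alpha-1)n+1$ subtrees, each of height at most $\alpha$. Arrange $n$ nodes labeled $f$ level by level. They have $(\alpha-1)n+1$ vacant child positions, at depth at most $\lceil\log(n+1)\rceil$. Attach the subtrees there, and put $a$ in any position that remains. The size does not decrease. The number of contractions does not increase, since no node has more than $\sigma-1$. ∎

**Theorem 5** *The set $S_d(p)$ is a characteristic set for $L(p)$ within $\mathcal L(TP)^k$ for every $p\in TP$ if and only if $d\ge D(k)$.*

*Proof.* Let $card(Q)\le k$ and $L(p)\not\subseteq L(Q)$. By Lemma 2, every value of a least witness has size at most $D(k)$, so $S_{D(k)}(p)\not\subseteq L(Q)$.

Conversely, let $d<D(k)$, let $t$ attain $D(k)$, and let $p$ be a variable. The set $R(t)$ has at most $k$ patterns. By Lemma 3, $L(R(t))$ includes $S_d(p)$ but not $L(p)$. ∎

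## 4 Characteristic sets within unions of patterns of bounded height

A pattern with an instance in the sample is no higher than that instance. When $k$ is large compared with $\alpha^h$, this leads to smaller witnesses. With $H=\alpha^{h+1}$, let
$$E(h,k)=H\bigl(2\alpha+2+\alpha\log(1+\min\{2k/H,\,H^2\})\bigr).$$

**Lemma 6** *Let $Q$ consist of at most $k$ patterns of height at most $h$. Every value of a least witness $\theta$ for $p$ against $Q$ has size at most $E(h,k)$.*

*Proof.* Fix a variable $x$ of $p$ and put $w=p\theta$. Let $t_1,\dots,t_n$, where $n\le H$, be the subtrees of $x\theta$ at depth $h+1$. Replace them in $x\theta$ with new variables $z_1,\dots,z_n$, and let $p'$ be the result of applying the modified substitution to $p$. Then $w=p'\{z_1/t_1,\dots,z_n/t_n\}$. For $q\in Q$, let $X_q\subseteq\{z_1,\dots,z_n\}$ be the set given by Lemma 1(1) for this instance of $p'$.

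Let $w_j$ be obtained from $p'$ by substituting $t_i$ for $z_i$ for all $i\ne j$. Say that $q$ *forbids* the tree $t$ at $j$ if $w_j\{z_j/t\}\in L(q)$. This requires $z_j\in X_q$.

Suppose that $q$ forbids $t$ at $j$. The trees $w$ and $w_j\{z_j/t\}$ have the same symbols down to depth $h$, so $w$ agrees with $q$ at every function position of $q$. As $w\notin L(q)$, some variable occurs in $q$ at positions $v,v'$ with $w|_v\ne w|_{v'}$. Fix one such pair for $q$. The patterns $w_j|_v$ and $w_j|_{v'}$ are distinct, and $\{z_j/t\}$ makes them equal. At any position where they diverge, one of them therefore has $z_j$, and the other has a pattern $T\ne z_j$ with $T\{z_j/t\}=t$. Comparing sizes shows that $z_j$ does not occur in $T$, so $t=T$. Hence $t$ is determined by $j$ and the pair $(v,v')$.

Let $\delta_j$ be the number of trees forbidden at $j$. Each $q$ forbids at most one tree at each of at most two indices, so $\sum_j\delta_j\le2k$. The tree $w$ has fewer than $H$ positions of depth at most $h$, so $\delta_j\le H^2$.

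By (F1) applied to $\hat f$, some tree of size at most $2\alpha+1+\alpha\log(1+\delta_j)$ is not forbidden at $j$. Since $\theta$ is least, $\|t_j\|$ obeys the same bound. Therefore
$$\|x\theta\|\le H+H(2\alpha+1)+\alpha\sum_j\log(1+\delta_j).$$
Pad the list of the $\delta_j$ with zeros to length $H$. Its mean is at most $\min\{2k/H,H^2\}$, and concavity of the logarithm completes the proof. ∎

**Theorem 7** *Let $S$ be a sample of trees of height at most $h$, and let $d=\min\{D(k),E(h,k)\}$. Then $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$ whenever*
$$\ell\ \ge\ \max_{u\in S}\bigl(\|u\|+(d-1)\,\mathrm{lf}(u)\bigr).$$

*Proof.* Let $P\in\mathcal{FC}(S,k,\ell)$, and suppose that a $k$-cover $Q$ of $S$ has $L(Q)\subsetneq L(P)$. We may delete from $Q$ the patterns with no instance in $S$. The remaining ones have height at most $h$.

Choose $p\in P$ with $L(p)\not\subseteq L(Q)$, and a least witness $\theta$ for $p$ against $Q$. By Lemmas 2 and 6, its values have size at most $d$. The pattern $p$ has an instance $u\in S$, so $\|p\|\le\|u\|$ and $p$ has at most $\mathrm{lf}(u)$ occurrences of variables. Hence $\|p\theta\|\le\ell$. This gives $N_\ell(Q)<N_\ell(P)$, a contradiction. ∎

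## 5 Most fitting covers that are not minimal

Lemma 3 gives two languages that differ only on large trees. To obtain a lower bound on $\ell$, we must also make such languages most fitting for some sample. We will give each pattern its own group of examples, and mark the groups so that any pattern covering examples from two groups has too many small instances. The marks are expressed only through equalities between variables. For this reason they cost nothing in the final bound.

Let $m=\lceil2\alpha\log(\sigma+1)\rceil$, and let $n\ge2$ be least with $n!\ge k$. Then $m=O(1)$ and $n\log n=O(\log(k+1))$. Put $\nu=2m+9(m+1)n$.

**Definition 5** *(1) A* frame *is a pattern whose leaves, called* slots, *are distinct variables and number at least $\nu$. Of these, $m$ are designated* bulk slots *and another $m$ are designated* test slots.

*(2) A pattern is* thin *if it has no three pairwise incomparable function positions.*

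*(3) A* test list *is a list $r_1,\dots,r_k$ of thin patterns, possibly with repetitions, such that $r_1=a$ and some tree lies outside $\bigcup_iL(r_i)$. Its* gap *is the least size of such a tree.*

Call a tree *small* if it has at most two inner nodes. A small tree has size at most $2\alpha+1$ and height at most 2. Let $e'=[\hat f,\hat f]$ and $e=[e',[e',e']]$. The tree $e$ has three pairwise incomparable positions whose subtrees are not small. If small trees are substituted into a pattern, every subtree of the result that is not small is rooted at a function position of the pattern. Consequently:

- **(F3)** The tree $e$ does not occur in a small tree, nor in a tree obtained by substituting small trees into a thin pattern.

**Lemma 8** *Let $G$ be a frame, let $r_1,\dots,r_k$ be a test list with gap $d$, and let $B$ be a tree all of whose leaves are $a$. Let $u$ be obtained from $G$ by putting $B$ in the bulk slots and $a$ in all other slots. There is a finite set $S'$ of trees with the following properties.*

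*(1) Each tree in $S'$ is an instance of $G$. Its test slots hold trees of size at most $(2\alpha+1)\max_i\|r_i\|$ and height at most $\max_i|r_i|+2$. Its other slots hold trees of size $O(\log n)$.*

*(2) Let $S=S'\cup\{u\}$. Let $s_0$ be the largest size in $S'$ (or 0 if $S'=\emptyset$), and let $\ell_0=2(s_0+\|e\|+\alpha+\alpha\log k)$. Then $\mathcal{FC}(S,k,\ell)\not\subseteq\mathcal{MINL}(S,k)$ whenever*
$$\ell_0\le\ell<\|u\|+(d-1)\,\mathrm{lf}(u).$$

*Proof.* We first define the patterns. Choose $9n$ further slots of $G$ as *code slots*, numbered $1,\dots,9n$. Call the remaining slots, of which there are at least $9mn$, *padding slots*. Take new variables $z,y_1,\dots,y_{9n}$. Assign a variable $y_j$ to each padding slot, so that every $y_j$ is used at least $m$ times.

Divide $\{1,\dots,9n\}$ into nine blocks of size $n$. Since $n!\ge k$, there are permutations $\tau_2,\dots,\tau_k$ of $\{1,\dots,9n\}$ that preserve each block, and such that any two of them differ on every block. For $2\le i\le k$, let $q_i$ be obtained from $G$ by putting

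- $z$ in each bulk slot,
- $r_i$ in each test slot, with the same variables in all copies,
- $y_{\tau_i(j)}$ in the $j$-th code slot, and
- the assigned variable in each padding slot.

Every variable of $q_i$ occurs at least $m$ times. Let $p$ be obtained from $u$ by replacing every leaf with one and the same variable $x$, and put
$$Q=\{u,q_2,\dots,q_k\},\qquad P=\{p,q_2,\dots,q_k\}.$$

For a tree $t$, we have $p\{x/t\}=u$ if and only if $t\in L(r_1)$. For $i\ge2$, we have $p\{x/t\}\in L(q_i)$ if and only if $t\in L(r_i)$, because all bulk slots of $p\{x/t\}$ hold the same tree and all other slots hold $t$. Also $\|p\{x/t\}\|=\|u\|+(\|t\|-1)\mathrm{lf}(u)$. Hence
$$L(Q)\subsetneq L(P),\qquad N_\ell(Q)=N_\ell(P)\ \text{ for all }\ell<\|u\|+(d-1)\mathrm{lf}(u).\tag{2}$$

We next define the examples. Take distinct binary strings $\beta_1,\dots,\beta_{9n}$ of length $\lceil\log 9n\rceil$, and let $e_j=Z(\beta_j\beta_j,e)$. The *base value* of $y_j$ is $e_j$, and the base value of every other variable is $a$. For $2\le i\le k$, let $T_i$ be the set of trees $q_i\theta$ in which at most four variables receive arbitrary small trees and all others receive their base values. Let $S'=T_2\cup\dots\cup T_k$. Property (1) is immediate. For property (2) we prove two claims.

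**(A)** *$T_i$ is a characteristic set for $L(q_i)$ within $\mathcal L(TP)^2$.*

Let $card(Q')\le2$ and $L(q_i)\not\subseteq L(Q')$. Every inner node has a contraction, so by Lemma 2 all values of a least witness for $q_i$ against $Q'$ are small. By Lemma 1(1), it remains a witness if we keep its values on a suitable set of at most four variables and give all other variables their base values. So $T_i\not\subseteq L(Q')$. This proves (A).

**(B)** *If a pattern $q$ has instances $w\in T_i$ and $w'\in T_{i'}$ with $i\ne i'$, then there is a position $v$ such that $w[v\leftarrow t]\in L(q)$ for every tree $t$.*

The substitutions that give $w$ and $w'$ depart from the base values on at most eight variables in total. So there is a block whose variables have their base values in both. Since $\tau_i$ and $\tau_{i'}$ differ on this block, some code slot holds $e_j$ in $w$ and $e_{j'}$ in $w'$, where $j\ne j'$ both belong to the block.

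Inside this slot, follow $\beta_j$ up to and including the first bit at which it differs from $\beta_{j'}$. We arrive at a position $v$ at which $w$ and $w'$ diverge, with
$$w|_v=Z(\gamma\beta_j,e),\qquad w'|_v=a$$
for some suffix $\gamma$ of $\beta_j$.

We show that $v$ is the only position $v^*$ at which $w$ and $w'$ diverge and $w|_{v^*}=w|_v$. Both trees are instances of $G$, so $v^*$ lies at or below a slot. The tree $w|_v$ contains $e$, so by (F3) this slot holds in $w$ the base value $e_{j''}$ of some $y_{j''}$. The subtrees of $e_{j''}$ that contain $e$ are the trees $Z(\gamma',e)$ for the suffixes $\gamma'$ of $\beta_{j''}\beta_{j''}$, and each of them occurs once. Thus $\gamma\beta_j$ is such a suffix, which forces $j''=j$. The padding slots of $y_j$ hold $e_j$ in both $w$ and $w'$, so the trees do not diverge there. Only the one code slot of $y_j$ in $q_i$ remains, and so $v^*=v$.

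Since $w(v)\ne w'(v)$, the pattern $q$ has a variable at some prefix $\pi$ of $v$. Write $v=\pi\rho$. If this variable also occurred at a position $\pi'\ne\pi$, then $w$ and $w'$ would diverge at $\pi'\rho\neq v$, and $w|_{\pi'\rho}=w|_v$. We have just excluded this. So the variable occurs only once in $q$, which proves (B).

Now let $\ell$ be in the stated range. Every variable of $q_i$ occurs at least $m$ times, so $\|q_i\theta\|\le\ell$ implies that the values of $\theta$ have total size at most $\ell/m$. By (F2),
$$N_\ell(Q)\le k(\sigma+1)^{\ell/m}\le k\,2^{\ell/(2\alpha)}.$$

Let $P'$ be any $k$-cover of $S$. Suppose first that some pattern of $P'$ has instances in two of the sets $T_i$. Apply (B) to the trees $t=Z(\gamma,e)$. By (F1) and $\ell\ge\ell_0$,
$$N_\ell(P')\ge2^{\lfloor(\ell-s_0-\|e\|)/\alpha\rfloor}>k\,2^{\ell/(2\alpha)}\ge N_\ell(Q).$$

Suppose instead that each pattern of $P'$ has instances in at most one $T_i$. Each of the $k-1$ non-empty sets $T_i$ needs at least one pattern, so each is covered by at most two. By (A), $L(q_i)\subseteq L(P')$ for all $i\ge2$. Also $u\in L(P')$. Hence $L(Q)\subseteq L(P')$.

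In both cases $N_\ell(P')\ge N_\ell(Q)$. The sets $P$ and $Q$ are $k$-covers of $S$, and each pattern of $P$ has an instance in $S$. By (2), $P$ belongs to $\mathcal{FC}(S,k,\ell)$ but not to $\mathcal{MINL}(S,k)$. ∎

In both applications below, $\|G\|=O(n)$ and $\|r_i\|=O(\log(k+1))$. Part (1) of the lemma then gives
$$s_0\le\ell_0=O(\log(k+1)).\tag{3}$$

## 6 The optimal size bounds

We first note that a lower bound growing with $k$ needs $s=\Omega(\log k)$. By (F2), the following proposition applies to every sample once $k\ge(\sigma+1)^s$.

**Proposition 9** *If a sample $S$ has at most $k$ trees, each of size at most $s$, then $\mathcal{FC}(S,k,\ell)\subseteq\mathcal{MINL}(S,k)$ for all $\ell\ge(1+\alpha)s$.*

*Proof.* Let $P\in\mathcal{FC}(S,k,\ell)$. Since $S$ is a $k$-cover of itself, every tree of $L(P)$ of size at most $\ell$ is in $S$. Suppose that some $p\in P$ has a variable. Start from an instance of $p$ in $S$, and repeatedly replace a leaf in the value of this variable with $\hat f$. Each step increases the size by at least 1 and at most $\alpha s$. So we reach an instance of size greater than $s$ and at most $\ell$, a contradiction. Hence $P=S$, which is minimal. ∎

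We now give the order of the threshold in terms of the three parameters used in [6]. Let
$$\Phi(h,k)=\alpha^h\log\bigl(1+\min\{k/\alpha^h,\ \alpha^h\}\bigr).$$
This has order $k$ for $k\le\alpha^h$, and order $(h+1)\alpha^h$ for $k\ge\alpha^{2h}$. A tree of height at most $h$ has fewer than $\alpha^{h+1}$ nodes, so the assumption $s\le\alpha^{h+1}$ below loses nothing.

**Theorem 10** *There are positive constants $C,C_1,C_2$, depending only on $\Sigma$, with the following properties.*

*(1) For all $s,h,k$, every $\ell\ge C_1s\,\Phi(h,k)$ is sufficient for $(s,h,k)$.*

*(2) If $C\log(k+1)\le s\le\alpha^{h+1}$ and $h\ge C\log\log(k+3)$, then some $\ell\ge C_2s\,\Phi(h,k)$ is not sufficient for $(s,h,k)$.*

*Proof.* Write $\Phi=\Phi(h,k)$ and $y=\min\{k/\alpha^h,\alpha^h\}$.

(1) By Theorem 7, every $\ell\ge s\min\{D(k),E(h,k)\}$ is sufficient. If $k\le\alpha^h$, then $\Phi\ge k$, and $D(k)=O(k)$. Otherwise $y\ge1$ and $\min\{2k/H,H^2\}\le\alpha^2y^2$, so $E(h,k)=O(\Phi)$.

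(2) Let $b$ be least with $\alpha^b>2m$. We first construct a test list with gap $d=\Omega(\Phi)$, whose patterns have size $O(\log(k+1))$ and height at most $h-b-2$. Note that $\Phi=O(k)$. Let $K=\lfloor\log_\alpha(k/(\sigma+1))\rfloor$. If $K\le0$, then $\Phi=O(1)$, and the list $a,\dots,a$ will do. Otherwise let
$$j=\min\{K,\ h-b-2\},\qquad i=\min\{K-j,\ j\}.$$
For large $C$ we have $j\ge1$. Let $t$ be the *complete tree* of height $j$, with $f$ at all depths less than $j$ and $a$ at depth $j$. Divide its leaves into groups of $\alpha^i$ according to their ancestor at depth $j-i$. Take the following patterns.

- For each inner node $v$ of $t$ and each $g\ne f$, take $r(t,v,g)$.
- For each two leaves $v,v'$ in the same group, take the pattern with $f$ at the proper prefixes of $v$ and $v'$, one common variable at $v$ and $v'$, and distinct new variables at its other positions.

These patterns are thin, have height at most $j$ and size $O(j)$, and include $a$. Their number is at most $\sigma\alpha^j+\alpha^{i+j}\le k$. Repeat $a$ to obtain a list of length $k$.

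A tree avoids all these patterns exactly when it has $f$ at all depths less than $j$, and has pairwise distinct subtrees at the positions of each group. Such trees exist. By (F2), any $\alpha^i$ distinct trees have total size $\Omega(\alpha^i(1+i))$. So the gap is $d=\Omega(\alpha^j(1+i))$.

If $j=K$, then $d=\Omega(k)=\Omega(\Phi)$. Otherwise $\alpha^j=\Omega(\alpha^h)$ and $i\ge\max\{0,\log_\alpha y-O(1)\}$, so again $d=\Omega(\Phi)$.

For the frame $G$, take the complete tree of height $b$ and replace one leaf with the smallest complete tree having at least $9(m+1)n$ leaves. Turn all leaves into slots, and choose the bulk and test slots at depth $b$. Then $\|G\|=O(n)$ and $|G|=O(\log n)$. Let $B$ be the complete tree of height $\lfloor\log_\alpha s\rfloor-b-1$, which is non-negative for large $C$. Then
$$m\|B\|<s/2,\qquad b+|B|\le h,\qquad \mathrm{lf}(B)\ge s/\alpha^{b+2}.$$

Apply Lemma 8, and recall that $n=O(\log(k+1))$, so that $\log n=O(\log\log(k+3))$. For large $C$, part (1) of that lemma and (3) show that all trees of the sample have size at most $s$ and height at most $h$, and that $\ell_0\le\|u\|-1$. Hence
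$$\ell=\|u\|+(d-1)\mathrm{lf}(u)-1\ \ge\ d\cdot\mathrm{lf}(u)=\Omega(s\Phi)$$
is not sufficient. ∎

When only the size of the examples is bounded, the upper and lower bounds coincide. This is our main result. Let
$$M(s,k)=\max\{\|u\|+(D(k)-1)\,\mathrm{lf}(u)\mid u\in TP_\Sigma,\ \|u\|\le s\}.$$

**Theorem 11** *Let $\Sigma$ be any finite alphabet with a constant and a function of arity at least 2.*

*(1) For all $s,k\ge1$, every $\ell\ge M(s,k)$ is sufficient for $(s,k)$.*

*(2) There is a constant $C$, depending only on $\Sigma$, such that for $s\ge C\log(k+1)$, an integer $\ell$ is sufficient for $(s,k)$ if and only if $\ell\ge M(s,k)$.*

*(3) $M(s,k)=\Theta(sk)$, and*
$$M(s,k)\le s+(D(k)-1)\,\frac{(\alpha-1)s+1}{\alpha},$$
*with equality when $s\equiv1\pmod\alpha$.*

*Proof.* Part (1) follows from Theorem 7.

For (3), a tree $u$ has at least $(\|u\|-1)/\alpha$ inner nodes. So $\mathrm{lf}(u)\le((\alpha-1)\|u\|+1)/\alpha$, with equality when all inner nodes carry $f$. Such trees exist in every size congruent to 1 modulo $\alpha$. The order of growth follows from Lemma 4(1).

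For (2), let $u^*$ attain the maximum defining $M(s,k)$. Suppose first that $\ell<\|u^*\|$. Take $S=\{u^*\}$, and let $p$ be $u^*$ with one leaf replaced by a variable. Then $N_\ell(\{p\})=0$, so $\{p\}$ is most fitting, but it is not minimal. If $D(k)=1$, this deals with every $\ell<M(s,k)$.

Assume now that $D(k)>1$. We construct one sample that works for all $\ell$ with $\|u^*\|\le\ell<M(s,k)$. Let $t$ be the tree of Lemma 4(3). Since $t$ is not a constant, $a\in R(t)$. The at most $k$ patterns of $R(t)$ are thin and have size $O(\log(k+1))$. With repetitions they form a test list, whose gap is $D(k)$ by Lemma 3.

It remains to rearrange $u^*$ into the shape that Lemma 8 requires. The size of a tree is $1+\sum\mathrm{ar}(g)$ and its number of leaves is $1+\sum(\mathrm{ar}(g)-1)$, where the sums run over the labels of its inner nodes. Moreover, every finite multiset of non-constant functions is the multiset of inner labels of some tree. The maximality of $u^*$ therefore has two consequences.

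- We have $\|u^*\|>s-\alpha$, since otherwise a leaf could be replaced with $\hat f$.
- For $1\le j<\alpha$, fewer than $\alpha$ nodes of $u^*$ have arity $j$. Otherwise $\alpha$ of them could be exchanged for $j$ nodes labeled $f$, which keeps the size and increases the number of leaves.

So $u^*$ has fewer than $\alpha^2$ inner nodes of arity less than $\alpha$, and it has $F\ge(s-\alpha-\alpha^3)/\alpha$ nodes of arity $\alpha$. For large $C$ we have $F\ge\nu$. Write $F=F_0+mF_1$ with $\nu\le F_0<\nu+m$.

Build a frame $G$ in any way from $F_0$ nodes labeled $f$ and the inner nodes of $u^*$ of smaller arity. It has more than $\nu$ slots and size $O(n)$. Let $B$ be a tree with $F_1$ inner nodes, all labeled $f$, and with leaves $a$. The tree $u$ of Lemma 8 then has the same size and the same number of leaves as $u^*$.

By (3) of Section 5, for large $C$ we have $s_0\le\ell_0\le s-\alpha<\|u\|$. So the largest size in the sample of Lemma 8 is $\|u^*\|\le s$. For this sample the inclusion fails for every $\ell$ with $\|u^*\|\le\ell<M(s,k)$. ∎

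**Example 2** *For the alphabet of Example 1 and odd $s$, $M(s,k)=(k+1)(s+1)-1$. For any alphabet and $k<\sigma$, Lemma 4(2) gives*
$$M(s,k)\le s+\alpha_{k+1}\frac{(\alpha-1)s+1}{\alpha}\le\alpha s+1,$$
*which sharpens the value $(1+\alpha)s$ of Theorem 7 in [6].*

**Corollary 1** *Over every alphabet as in Theorem 11, there are a sample $S$ and a number $k$ such that $\mathcal{FC}(S,k,\ell)\not\subseteq\mathcal{MINL}(S,k)$ for the value of $\ell$ in equation (1).*

*Proof.* Take a large $s\equiv1\pmod\alpha$ and $k=s^2$. Then $\|u^*\|=s$ in the preceding proof. That proof gives one sample, of largest size $s$, for which the inclusion fails whenever $s\le\ell<M(s,k)$. Here $M(s,k)=\Omega(s^3)$. The trees of the sample have height less than $s$, so the value in equation (1) is at least $s$ and is $O(s^2)$. ∎

The gap in the argument of [6] is in its Theorem 10. The proof there finds a separating tree in $S_d(p')$ for a refinement $p'$ of $p$, while the statement places that tree in $S_d(p)$. The nodes added in passing from $p$ to $p'$ are thereby left out of its size.

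## 7 Conclusions

For examples of size at most $s$, counting the elements of size up to $M(s,k)$ guarantees that a most fitting union of $k$ tree pattern languages is also minimal under inclusion. No smaller size guarantees this once $s\ge C\log(k+1)$. The alphabet affects the substitution size only through $D(k)$, which covers the cases $k<card(\Sigma)$ and $k\ge card(\Sigma)$ alike.

We have not determined the exact threshold for $k$ between $2^{s/C}$ and the number of trees of size at most $s$. With a bound on the height, we have determined it only up to a constant factor. We have also left aside the cost of finding a most fitting cover.
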